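# Posterior concentration of pre-filtered multifidelity ABC for arbitrary low-fidelity simulators: exact rates and a phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-filtering lowers the cost of approximate Bayesian computation (ABC) by letting a low-fidelity simulator discard parameters before a high-fidelity simulator is run. Cao, Wang and Zhou (2026) proved that the resulting posterior concentrates, under assumptions on the filter. We prove concentration bounds for every low-fidelity simulator and every adaptively chosen filtering threshold. Under a sharp condition on the simulation budget, the probability of a nonempty output whose target fails to concentrate tends to zero. For regular models with a biased low-fidelity simulator, we obtain the exact rate and the limiting shape. We then analyse the population version of their adaptive threshold rule. Its rate changes from $T^{-1/2}$ to $(\log T/T)^{1/2}$, where $T$ is the sample size, at an explicit value of a tuning parameter. A summable sequence of rejection levels removes the logarithm.

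*Keywords:* approximate Bayesian computation, multifidelity, posterior concentration, sequential Monte Carlo.

## 1 Introduction

Many statistical models can be simulated although their likelihood cannot be evaluated. ABC handles such models by keeping the parameters whose simulations resemble the data. Because the result is only an approximation, a basic requirement is that it concentrate at the true parameter as the sample grows. Frazier et al. (2018) gave rates and limiting shapes for ordinary ABC. Further results cover efficiency (Li and Fearnhead, 2018), general discrepancies (Legramanti et al., 2025) and nonparametric rates (Nguyen, 2026).

When the high-fidelity (HF) simulator is expensive, a low-fidelity (LF) simulator can screen the proposals. Prescott and Baker (2020) correct for the screening through weights. Everitt and Rowińska (2021) use the cheap simulator in a delayed acceptance step. Without a correction, screening changes the target. For fixed data, Kim et al. (2026) bound from below the error caused by using a biased LF posterior as a prior.

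Two earlier theorems are closest to ours. Cao et al. (2025) prove concentration for a surrogate filter that keeps a fixed fraction of the prior mass near the truth. Cao et al. (2026), henceforth CWZ, introduce pre-filtering hierarchical importance sampling and a sequential Monte Carlo (SMC) version called MAPS. Their Theorem 1 states that concentration holds under Assumptions 1–3 of Frazier et al. (2018), an assumption on the false rejection rate $a_L$, and a further Assumption S.4. The last appears in a supplement that was not available to us, and we do not use it. The statement of their theorem gives no rate or limiting shape, and it does not address the thresholds selected by MAPS.

In this paper we strengthen that theorem in four ways.

1. Theorem 1 needs no assumption on the LF simulator or on the prior mass. It covers finitely many particles and arbitrary adaptive LF thresholds, and its budget condition cannot be weakened.
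2. Theorem 2 shows that, in regular models, a filter retaining posterior mass $r$ has rate at most $\{\log(2/r)/T\}^{1/2}$. Smooth biased LF simulators attain this rate, and we identify the limiting distribution.
3. Theorem 3 bounds the mass retained by the population MAPS rule from below, uniformly over LF simulators.
4. Theorem 4 establishes a phase transition for that rule. With the tuning recommended by CWZ and a smooth biased LF simulator, $a_L\to1$. No uniform bound $a_L\le a_0<1$ holds in this case, but the posterior still concentrates.

Section 2 fixes the notation. Section 3 treats general thresholds and Section 4 treats MAPS. Section 5 works through an example, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

This section writes the ordinary and pre-filtered posteriors as conditional distributions of one joint law.

### 2.1 Approximate Bayesian computation

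The data $\mathbf y$ have size $T$ and law $P_{\theta_0}$, and $\Pi$ is the prior on $\Theta$. Draw $\theta\sim\Pi$ and $\mathbf x\sim P_\theta$, and put $H=d_2\{S(\mathbf x),S(\mathbf y)\}$ for a summary $S$ and a metric $d_2$. Given $\mathbf y$, the ABC posterior $\Pi_\varepsilon$ is the law of $\theta$ conditional on $H\le\varepsilon$. The tolerance $\varepsilon$ is deterministic and may depend on $T$. Squared distances, as used in CWZ, only reparametrize the thresholds.

### 2.2 Pre-filtering

Given $\theta$, draw $n_L$ independent LF simulations, independently of $\mathbf x$. Let $L$ be the smallest of their discrepancies from $\mathbf y$. Write $\mathbb P$ for the joint law given $\mathbf y$, and define

$$G(e,l)=\mathbb P(H\le e,\ L\le l),\qquad Z=G(\varepsilon,\infty).$$

The target of CWZ and its *retention* are

$$\Pi_{\varepsilon,\tilde\varepsilon}=\mathbb P(\theta\in\cdot\mid H\le\varepsilon,\ L\le\tilde\varepsilon),\qquad r=\frac{G(\varepsilon,\tilde\varepsilon)}{Z}=1-a_L. \tag{1}$$

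Conditioning on an event of probability $r$ changes a law by at most $1-r$ in total variation. Hence $\|\Pi_{\varepsilon,\tilde\varepsilon}-\Pi_\varepsilon\|_{\rm TV}\le1-r$.

## 3 Concentration of pre-filtering hierarchical importance sampling

We first give bounds valid for any LF simulator, and then exact asymptotics for regular models.

### 3.1 An arbitrary low-fidelity simulator

**Assumption 1.** There are a map $b$, a finite function $c$ with $\bar c=\int c\,d\Pi<\infty$, and nonincreasing functions $\rho_T$ with $\rho_T(u)\to0$ for each $u>0$, such that
$$P_\theta[d_2\{S(\mathbf x),b(\theta)\}>u]\le c(\theta)\rho_T(u)\qquad\text{for all }\theta,u.$$

This is Assumption 1 of Frazier et al. (2018) without its additional conditions on $c$. As in that paper, we measure concentration through $b(\theta)$. It transfers to $\theta$ when $b$ has an inverse that is continuous at $b(\theta_0)$.

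A *pre-filtering sampler* is any procedure with the following properties, for deterministic $M$ and $K$.

- It makes at most $M$ proposals. Given $\mathbf y$ and the past, each falls in a set $U\subset\Theta$ with probability at most $K\Pi(U)$. Proposals outside $\Theta$ are discarded.
- Each proposal receives $n_L$ fresh LF simulations and possibly $n_H$ fresh HF simulations.
- The final threshold $\tilde\varepsilon$ is any function of the run. A proposal may be returned only if $L\le\tilde\varepsilon$ and one of its HF discrepancies is at most $\varepsilon$.

We call $B=n_HMK$ its *budget*. The importance sampler of CWZ is of this form when its proposal density is at most $K$ times the prior density. Under the same condition so is MAPS, with empty output if it has not finished after $M$ proposals. No mixing condition is involved.

**Theorem 1.** *Let Assumption 1 hold, and let the LF simulator and $n_L$ be arbitrary. For $u,v>0$, put $\mathcal A=\{\theta:d_2(b(\theta),b(\theta_0))>\varepsilon+u+v\}$.*

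*(i) With probability at least $1-c(\theta_0)\rho_T(v)$, simultaneously for all $\tilde\varepsilon$ for which (1) is defined,*
$$\Pi_{\varepsilon,\tilde\varepsilon}(\mathcal A)\le\frac{\bar c\,\rho_T(u)}{rZ}.$$

*(ii) Consider any pre-filtering sampler and any $\delta>0$. The probability that its output is nonempty, and that either $\Pi_{\varepsilon,\tilde\varepsilon}(\mathcal A)>\delta$ or a returned particle lies in $\mathcal A$, is at most*
$$c(\theta_0)\rho_T(v)+(1+\delta^{-1})\,\bar c\,B\rho_T(u).$$
*Thus, if $\varepsilon\to0$, the target and the particles concentrate on the event of a nonempty output, provided*
$$B\rho_T(u)\to0\quad\text{for every }u>0. \tag{2}$$

*(iii) Condition (2) is sharp. Suppose $\varepsilon\to0$, $B\ge1$ and $\limsup B\rho_T(u_0)>0$ for some $u_0>0$. Then there are a model satisfying Assumptions 1–3 of Frazier et al. (2018) with this $\rho_T$, a deterministic LF simulator and a sampler of budget at most $B$ with the following properties. The probability of a nonempty output does not tend to zero, and the target and particles lie at distance at least $u_0/2$ from $\theta_0$.*

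To compare with earlier results, suppose that $\Pi[d_2\{b(\theta),b(\theta_0)\}\le e]\gtrsim e^D$, that $c$ is bounded on these sets for small $e$, and that $\rho_T(\varepsilon/3)\to0$. The triangle inequality then gives $Z\gtrsim\varepsilon^D$ with probability tending to one. Taking $v=\varepsilon/3$ in (i) recovers the radius of Frazier et al. (2018) whenever $a_L$ is bounded away from one. Concentration persists as $a_L\to1$, provided $\rho_T(u)=o(r\varepsilon^D)$ for each $u$.

Part (ii) dispenses with any knowledge of $r$ or $Z$. For example, if $\rho_T(u)$ decays exponentially in $T$, every budget with $\log B=o(T)$ is allowed.

### 3.2 Exact rate and limiting shape

Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

**Assumption 2.** The point $\theta_0$ is interior to $\Theta\subset\mathbb R^d$. The prior density $\pi$ is bounded, and is continuous and positive at $\theta_0$. Summaries lie in Euclidean $\mathbb R^k$. The map $b$ is $C^2$ near $\theta_0$, with Jacobian $J$ at $\theta_0$, and for some $c_1\in(0,1]$,
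$$\|b(\theta)-b(\theta_0)\|\ge c_1\min(\|\theta-\theta_0\|,1).$$
The error $\xi=\sqrt T\{S(\mathbf x)-b(\theta)\}$ satisfies two conditions.

(a) $P_\theta(\|\xi\|\ge u)\le C\exp(-u^2/C)$ for all $\theta$ and $0\le u\le\sqrt T$.

(b) For some positive definite $\Sigma$ and every $R$, the ratio of the density of $\xi$ at $z$ to $\phi_\Sigma(z)$ tends to one, uniformly over $\|z\|\le R\sqrt{\log T}$ and $\|\theta-\theta_0\|\le R\sqrt{\log T/T}$.

**Assumption 3.** The number $n_L$ is fixed. The LF discrepancy is $\|\tilde S(\tilde{\mathbf x})-\tilde S(\mathbf y)\|$, where $\tilde S(\mathbf y)=\tilde s_0+O_P(T^{-1/2})$. Near $\theta_0$ there is a $C^2$ map $\tilde b$ such that $\tilde\xi=\sqrt T\{\tilde S(\tilde{\mathbf x})-\tilde b(\theta)\}$ either satisfies (a) and (b) with a matrix $\tilde\Sigma$, or vanishes, in which case we set $\tilde\Sigma=0$. The function $\ell(\theta)=\|\tilde b(\theta)-\tilde s_0\|$ satisfies
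$$\ell_0=\ell(\theta_0)>0,\qquad g=\nabla\ell(\theta_0)\ne0.$$

Assumption 3 describes a stochastic or deterministic LF model whose bias does not disappear as more data are collected.

Put $u_T=T^{-1/2}+\|S(\mathbf y)-b(\theta_0)\|+\|\tilde S(\mathbf y)-\tilde s_0\|$, omitting the last term when Assumption 3 is not imposed. Call a sequence of data sets *typical* if $u_T=O(T^{-1/2})$. Since $u_T=O_P(T^{-1/2})$, limits valid along every typical sequence hold in probability. Constants $C$ may depend on the bound for $\sqrt T u_T$. We call $\delta_T$ the *exact rate* if, for every $R_T\to\infty$,
$$\Pi_{\varepsilon,\tilde\varepsilon}(\delta_T/R_T\le\|\theta-\theta_0\|\le R_T\delta_T)\to1.$$

Define
$$h=\sqrt T(\theta-\theta_0),\qquad \zeta=\sqrt T\{S(\mathbf y)-b(\theta_0)\},\qquad V=(J^\top\Sigma^{-1}J)^{-1},$$
$$\nu=\{\tilde b(\theta_0)-\tilde s_0\}/\ell_0,\qquad \omega^2=g^\top Vg+\nu^\top\tilde\Sigma\nu.$$
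Under a law $\mathbb Q_s$, let $h$ have density proportional to $\int_{\|u\|\le s}\phi_\Sigma(\zeta+u-Jh)\,du$. Let $\tilde\xi_1,\dots,\tilde\xi_{n_L}$ be independent $N(0,\tilde\Sigma)$ vectors, independent of $h$. Put
$$W=g^\top h+\min_j\nu^\top\tilde\xi_j,$$
and let $w_r$ be the $r$-quantile of $W$ under $\mathbb Q_s$.

**Theorem 2.** *Let Assumption 2 hold, and let $\varepsilon=s/\sqrt T$ with $T^{-\beta}\le s\le\beta$ for a fixed $\beta\ge1$. The following hold along every typical sequence, for any thresholds $\tilde\varepsilon$ with $r>0$.*

*(i) For every LF simulator, all large $T$ and $0\le u\le\sqrt T$,*
$$\Pi_{\varepsilon,\tilde\varepsilon}(\|h\|>u)\le Cr^{-1}\exp(-u^2/C).$$

*(ii) If Assumption 3 holds and $r\ge T^{-\beta}$, then*
$$\big\|\Pi_{\varepsilon,\tilde\varepsilon}(h\in\cdot)-\mathbb Q_s(h\in\cdot\mid W\le w_r)\big\|_{\rm TV}\to0.$$

*(iii) Under the conditions of (ii), the exact rate is $\{\log(2/r)/T\}^{1/2}$. Moreover, $\|\Pi_{\varepsilon,\tilde\varepsilon}-\Pi_\varepsilon\|_{\rm TV}\to0$ if and only if $r\to1$. If $r\to0$, then in $\Pi_{\varepsilon,\tilde\varepsilon}$-probability,*
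$$\sqrt{\frac{T}{2\log(1/r)}}\,(\theta-\theta_0)\to-\frac{Vg}{\omega}. \tag{3}$$

When $s\to0$, $n_L=1$ and $r\in(0,1)$ is fixed, the centred limit is an extended skew-normal law (Azzalini, 1985). For a deterministic LF simulator it is a truncated normal law. Gaussian limits modified by selection also occur in selective inference (Rasines and Young, 2023), where the selection acts on the data. By (3), equal-tailed credible intervals for $g^\top\theta$ eventually miss the truth when $r\to0$, even though the posterior is consistent.

## 4 The adaptive pre-filtering ABC-SMC algorithm

MAPS extends the adaptive scheme of Del Moral et al. (2012) by lowering the two thresholds in turn. We study its *population rule* with $n_H=1$, in which particle proportions are replaced by the probabilities they estimate. Throughout this section $Z>0$, and $H$ and $L$ have no atoms, so that $G$ is continuous.

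### 4.1 The threshold recursion

Fix $\alpha,\alpha_L\in(0,1)$ and a nominal rejection level $a\in(0,1]$. Start from $\tilde\varepsilon_0=\infty$ and $\varepsilon_0>\varepsilon$. CWZ take $\varepsilon_0=\infty$. A finite value means that filtering begins after some ordinary ABC-SMC iterations.

**Auxiliary threshold:** $\tilde\varepsilon_t$ is the smallest $l$ satisfying both
$$G(\varepsilon_{t-1},l)\ge\alpha_L\,G(\varepsilon_{t-1},\tilde\varepsilon_{t-1}), \tag{4}$$
$$G(\varepsilon,l)\ge(1-a)\,G(\varepsilon,\tilde\varepsilon_{t-1}). \tag{5}$$

**Main threshold:** $\varepsilon_t$ is the smallest $e\ge\varepsilon$ satisfying
$$G(e,\tilde\varepsilon_t)\ge\alpha\,G(\varepsilon_{t-1},\tilde\varepsilon_t). \tag{6}$$

The recursion stops at the first $\tau$ with $\varepsilon_\tau=\varepsilon$, and its target is (1) with $\tilde\varepsilon=\tilde\varepsilon_\tau$.

Inequality (5) is the safeguard that CWZ call the critical value, and $a=1$ switches it off. It is computed from particles that have already passed the previous filter. Losses can therefore accumulate, and the nominal level $a$ need not equal the final false rejection rate $a_L$.

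### 4.2 Theoretical properties

**Theorem 3.** *Let the LF simulator, $n_L$, $\alpha_L$ and $\varepsilon_0$ be arbitrary.*

*(i) If $a<1-\alpha$ and $\lambda=\log(1-a)/\log\alpha$, then*
$$\tau\le1+\frac{\log Z}{(1-\lambda)\log\alpha},\qquad r\ge(1-a)Z^{\lambda/(1-\lambda)}.$$
*Hence, under Assumption 1, the target concentrates if $\varepsilon\to0$ and $\rho_T(u)=o_P(Z^{1/(1-\lambda)})$ for every $u>0$.*

*(ii) If step $t$ uses a level $a_t>0$ in (5), with $\sum_ta_t\le a<1$, then $\tau<\infty$ and $r\ge1-a$. In the setting of Theorem 2(i), the target then concentrates at rate $T^{-1/2}$.*

The condition in (i) involves only the HF model and the tuning constants. In (ii) one may take $a_t=a/\{t(t+1)\}$.

Whether the loss allowed by (i) occurs depends on $\alpha_L$. Let $F$ be the distribution function of one coordinate of a uniform point in the unit ball of $\mathbb R^d$. Put
$$q=(\alpha\alpha_L)^{1/d},\qquad \Lambda(\alpha_L)=\inf_{x>0}\frac{F(qx)}{F(x)}.$$

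**Proposition 1.** *There is a unique $\alpha^*\in(0,1)$ with $\Lambda(\alpha^*)=\alpha^*$. We have $\Lambda(\alpha_L)>\alpha_L$ for $\alpha_L<\alpha^*$, and $\Lambda(\alpha_L)<\alpha_L$ for $\alpha_L>\alpha^*$. In every dimension $\alpha^*\ge1/(2-\alpha)>\alpha$, and $\alpha^*=1/(2-\alpha)$ when $d=1$.*

**Theorem 4.** *Let Assumptions 2 and 3 hold. Let $\varepsilon=s/\sqrt T$, and keep $s,\alpha,\alpha_L,\varepsilon_0$ fixed. The level $a$ may depend on $T$. The following hold along every typical sequence.*

*(i) Let $\alpha_L>\alpha^*$. There is $\delta>0$, independent of $T$ and the data, such that for $\varepsilon_0\le\delta$ and any $a\in(0,1]$, the recursion stops for all large $T$ and $\liminf r>0$. The exact rate is $T^{-1/2}$.*

*(ii) Let $\alpha_L<\alpha^*$ and $T^{-1}\le a\le\bar a$ for a constant $\bar a<1-\alpha$. For any $\varepsilon_0\in(0,\infty]$,*
$$\{1-o(1)\}\frac{\lambda d}{2}\log T\le\log\frac1r\le\{1+o(1)\}\frac{\lambda d}{2(1-\lambda)}\log T. \tag{7}$$
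*The exact rate is $\{(1+a\log T)/T\}^{1/2}$. Moreover, $\|\Pi_{\varepsilon,\tilde\varepsilon}-\Pi_\varepsilon\|_{\rm TV}\to0$ if and only if $a\log T\to0$.*

*(iii) Let $\alpha_L<\alpha^*$ and $a=1$. For any $\varepsilon_0\in(0,\infty]$ and all large $T$, the recursion reaches a threshold with $G(\varepsilon,\tilde\varepsilon_t)\le C\exp(-T/C)$. If the LF simulator is deterministic, this threshold and all later ones reject a fixed neighbourhood of $\theta_0$.*

The transition point depends only on $\alpha$ and $d$. The choice $\alpha_L=\alpha$ used by CWZ lies below it in every dimension. For fixed $a<1-\alpha$, (3) and (7) then show that the target drifts from $\theta_0$ by order $(\log T/T)^{1/2}$. They also show that the exponent in Theorem 3(i) is optimal to first order as $a\to0$.

Part (iii) has a practical motivation. Initially, only a fraction $Z\asymp T^{-d/2}$ of prior draws meets the final tolerance. A small population may therefore contain no particle from which to compute the safeguard.

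## 5 Toy example

We take the toy model of CWZ with $T$ independent observations and the sample mean as summary. The HF and LF laws of one observation are
$$N\{4\theta^2+0.3\cos(5\pi\theta),\,0.2^2\}\qquad\text{and}\qquad N(4\theta^2,\,0.2^2).$$
For identifiability, let the prior be uniform on $[1,2]$, where $b'\ge8-1.5\pi>3$. Both summary errors are exactly Gaussian. Also $\ell_0=0.3|\cos(5\pi\theta_0)|$ and, when this is positive, $|g|=8\theta_0$. Assumptions 2 and 3 therefore hold at all but five interior points.

For $\alpha=0.7$, the transition occurs at $\alpha^*=10/13$. To see the mechanism, represent the current target by a uniform law on an interval, with $\theta_0$ at the origin. The LF step cuts from one side, and the HF step removes the points farthest from the origin. With $\alpha_L=0.7$, alternating the two steps gives approximately
$$[-1,1]\to[-1,0.4]\to[-0.58,0.4]\to[-0.58,0.106]\to[-0.374,0.106]\to[-0.374,-0.038].$$
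The third LF cut removes the truth unless the safeguard intervenes. With $\alpha_L=0.8$ we get $[-1,1]\to[-1,0.6]\to[-0.56,0.56]$, and each HF step restores symmetry.

When the safeguard is available, the accumulation of losses is slow. For $\alpha=0.7$ and $a=0.001$ we have $\lambda\approx0.0028$. Theorem 3 then gives $r\ge0.96$ for every pair of simulators with $Z\ge10^{-6}$. In that range, filtering changes the posterior by at most $0.04$ in total variation.

## 6 Discussion

Concentration of pre-filtered ABC does not require agreement between the simulators. Under (2), a poor LF model can make the output empty, but it is unlikely to produce an output far from the truth. Preserving the unfiltered posterior requires more: for smooth biased LF models, the retention must tend to one. Summable rejection levels whose total tends to zero ensure this for the population MAPS rule.

Theorem 1 applies to the implemented particle algorithms, whereas Theorems 3 and 4 concern the population rule. We have not determined how many particles are needed to follow that rule. The boundary case $\alpha_L=\alpha^*$ and the exact constant in (7) for fixed $a$ also remain open.

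## Appendix: Proofs

### S.1 Proof of Theorem 1

Work on the event $d_2\{S(\mathbf y),b(\theta_0)\}\le v$, whose complement has probability at most $c(\theta_0)\rho_T(v)$. If $\theta\in\mathcal A$ and $H\le\varepsilon$, then $d_2\{S(\mathbf x),b(\theta)\}>u$. As in Frazier et al. (2018), this gives
$$\mathbb P(\theta\in\mathcal A,\ H\le\varepsilon)\le\bar c\rho_T(u). \tag{8}$$
Dividing by $G(\varepsilon,\tilde\varepsilon)=rZ$ proves (i).

For (ii), attach $n_H$ HF simulations to every proposal, whether or not the sampler uses them. This produces at most $n_HM$ triples $(\theta,L,H)$. Given $\mathbf y$ and the history before its proposal, each triple has law at most $K\mathbb P$. Thus, for any set $\mathcal E$ determined by $\mathbf y$,
$$\Pr(\text{some triple lies in }\mathcal E\mid\mathbf y)\le B\,\mathbb P(\mathcal E). \tag{9}$$
By (8), a particle in $\mathcal A$ is returned with probability at most $B\bar c\rho_T(u)$.

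For the target we use the probability integral transform, as in the theory of tolerance limits (Wilks, 1941). For $p\ge0$, the set $I=\{l:G(\varepsilon,l)\le p\}$ is a lower interval, so
$$\mathbb P(H\le\varepsilon,\ L\in I)=\sup_{l\in I}G(\varepsilon,l)\le p.$$
If the output is nonempty and $\tilde\varepsilon\in I$, some triple lies in this event. By (9),
$$\Pr\{\text{nonempty output},\ G(\varepsilon,\tilde\varepsilon)\le p\mid\mathbf y\}\le Bp.$$
Taking $p=0$ shows that the target is almost surely defined when the output is nonempty. Taking $p=\bar c\rho_T(u)/\delta$ and applying (i) completes (ii).

For (iii), take the uniform prior on $[-u_0,u_0]$, with $\theta_0=0$ and $b(\theta)=\theta$. Let $S(\mathbf x)=0$ with probability $p=\min\{1,\rho_T(u_0)\}$, and $S(\mathbf x)=\theta$ otherwise. Then $S(\mathbf y)=0$, and Assumption 1 holds with $c=1$. The prior mass and identification conditions hold with exponent one.

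Let the LF simulator return $u_0-|\theta|$, and take $\tilde\varepsilon=u_0/2$. Only parameters with $|\theta|\ge u_0/2$ pass. For $\varepsilon<u_0/2$ and $n_H=1$, a run of $\lfloor B\rfloor$ prior draws has nonempty output with probability $1-(1-p/2)^{\lfloor B\rfloor}$. This does not tend to zero. ∎

### S.2 Proof of Theorem 2

Put $A=VJ^\top\Sigma^{-1}$. Completing the square gives $\phi_\Sigma(z-Jh)=f(z)\phi_V(h-Az)$, where $\log f$ is a polynomial of degree at most two. The normalizing constant of $\mathbb Q_s$ is therefore
$$Z^*(s)=\int_{\|u\|\le s}f(\zeta+u)\,du\asymp s^k.$$
Under $\mathbb Q_s$ we can write $h=m+h^\circ$, where $\|m\|\le C$ and $h^\circ\sim N(0,V)$ is independent of $m$.

Let $W_j=g^\top h^\circ+\nu^\top\tilde\xi_j\sim N(0,\omega^2)$, and let $\Psi$ be the distribution function of $\min_jW_j$. Write $\phi,\Phi$ for the standard normal density and distribution function, and $w_-=\max(-w,0)$. Union bounds and the Mills inequality $\phi(w)\le(1+w_-)\Phi(w)$ give
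$$\Phi(w/\omega)\le\Psi(w)\le n_L\Phi(w/\omega),\qquad \Psi'(w)\le\frac{n_L}{\omega}\phi(w/\omega)\le C(1+w_-)\Psi(w). \tag{10}$$
Averaging over $m$ shows that the distribution function of $W$ also has logarithmic derivative at most $C(1+w_-)$.

Set $\mathbb P_s=\mathbb P(\cdot\mid H\le s/\sqrt T)$, $\ell_T=\|\tilde b(\theta_0)-\tilde S(\mathbf y)\|$ and $\chi_T=T^{-1/2}\log T$. Note that $|\ell_T-\ell_0|\le u_T$.

**Lemma 1.** *Let Assumption 2 hold and fix $\beta\ge1$. Along a typical sequence, the following hold for large $T$, uniformly in $T^{-\beta}\le s\le\beta$.*

*(a) $G(s/\sqrt T,\infty)=\{1+o(1)\}\pi(\theta_0)T^{-d/2}Z^*(s)$. Also $\mathbb P_s(\|h\|>u)\le C\exp(-u^2/C)$ for $0\le u\le\sqrt T$.*

*(b) Under Assumption 3, $\mathbb P_s(|L-\ell_0|\ge\chi_T)=o(T^{-\beta})$.*

*(c) Under Assumption 3, uniformly in Borel sets $U$ and $w\in(-\infty,\infty]$,*
$$\mathbb P_s(h\in U,\ L\le\ell_T+w/\sqrt T)=\mathbb Q_s(h\in U,\ W\le w)+o\{\mathbb Q_s(W\le w)+T^{-\beta}\}.$$

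*Proof.* HF acceptance means $\|\xi+\sqrt T\{b(\theta)-b(\theta_0)\}-\zeta\|\le s$. If $\|h\|>u$ and $C\le u\le\sqrt T$, this requires $\|\xi\|\ge c_1u/2$. Hence
$$\mathbb P(\|h\|>u,\ H\le s/\sqrt T)\le C\exp(-u^2/C),\qquad 0\le u\le\sqrt T. \tag{11}$$

On $\|h\|\le R\sqrt{\log T}$ we have $\sqrt T\{b(\theta)-b(\theta_0)\}=Jh+O(\chi_T)$. The remainder changes $\log\phi_\Sigma$ by $O(\chi_T\sqrt{\log T})=o(1)$. By Assumption 2(b), the joint density of $h$ and acceptance on this ball is uniformly
$$\{1+o(1)\}\,\pi(\theta_0)T^{-d/2}\int_{\|u\|\le s}\phi_\Sigma(\zeta+u-Jh)\,du.$$
Since $T^{-d/2}Z^*(s)\ge T^{-d/2-k\beta}/C$, (11) makes the complement of the ball negligible for large fixed $R$. This proves the first claim of (a).

For $u\ge R\sqrt{\log T}$ and $R$ large, the polynomial normalizing factor is absorbed by half of the exponent in (11). For smaller $u$, use
$$\mathbb P_s(\|h\|>u)\le2\mathbb Q_s(\|h\|>u)+\mathbb P_s(\|h\|>R\sqrt{\log T}).$$
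This proves the second claim.

Let $E$ be the event that $\|h\|$ and all $\|\tilde\xi_j\|$ are at most $R\sqrt{\log T}$. For large $R$, its complement has probability $o(T^{-\beta})$ under both laws. On $E$, the likelihood ratio of the two laws of $(h,\tilde\xi_1,\dots,\tilde\xi_{n_L})$ tends uniformly to one. Since $\ell_0>0$, a Taylor expansion of the norm gives
$$\sqrt T(L-\ell_T)=W+O(\chi_T)\quad\text{on }E.$$
This proves (b).

Within $E$, the events $\{L\le\ell_T+w/\sqrt T\}$ and $\{W\le w\}$ can differ only where $|W-w|\le C\chi_T$. That part of $E$ is empty unless $|w|\le C\sqrt{\log T}$. In the latter case, the bound on the logarithmic derivative shows that its $\mathbb Q_s$-probability is $O(\chi_T\sqrt{\log T})\,\mathbb Q_s(W\le w)$. This proves (c). ∎

Part (i) of the theorem follows from Lemma 1(a) and $\Pi_{\varepsilon,\tilde\varepsilon}\le\Pi_\varepsilon/r$.

For (ii), put $w=\sqrt T(\tilde\varepsilon-\ell_T)$. Lemma 1(c) with $U=\mathbb R^d$ gives $\mathbb Q_s(W\le w)=r\{1+o(1)\}$. The nested events $\{W\le w\}$ and $\{W\le w_r\}$ therefore differ by probability $o(r)$. Dividing (c) by $r$ proves (ii).

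For (iii), first let $r\to0$ and put $\kappa=\sqrt{2\log(1/r)}$. By (10), $w_r=-\omega\kappa\{1+o(1)\}$. The event $\{W\le w_r\}$ is the union of the events $E_j=\{g^\top m+W_j\le w_r\}$, each of probability at most $r$. The Gaussian residual $Y_j=h^\circ-VgW_j/\omega^2$ is independent of $(m,W_j)$. For every $\eta>0$, therefore,
$$\mathbb Q_s(E_j,\ \|Y_j\|>\eta\kappa)=o(r),\qquad \mathbb Q_s\{W_j<-(1+\eta)\omega\kappa\}\le r^{(1+\eta)^2}=o(r).$$
Given $W\le w_r$, with probability tending to one some $j$ thus satisfies $|W_j/(\omega\kappa)+1|\le\eta$ and $\|Y_j\|\le\eta\kappa$. Since $h=m+Y_j+VgW_j/\omega^2$, part (ii) yields (3).

If $r$ is bounded below, the conditional law in (ii) is at most $\mathbb Q_s/r$. It is then tight with bounded density, so the exact rate is $T^{-1/2}$. Passing to subsequences gives the stated rate in general.

Finally, $r\to1$ implies convergence in total variation by Section 2.2. Conversely, suppose $r\to r_0<1$ along a subsequence. If $r_0=0$, then (3) and Lemma 1(a) show that the distance tends to one. If $r_0>0$, then $w_r$ is bounded. For a large fixed $x$, we have $\mathbb Q_s(W\le w_r\mid h)\le r/2$ on $U=\{g^\top h>x\}$. Conditioning therefore removes at least half of the mass of $U$, and that mass is bounded below. Applying (ii) to both posteriors shows that their distance stays away from zero. ∎

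### S.3 Proofs of Theorem 3 and Proposition 1

Write $\Gamma_t=G(\varepsilon_t,\tilde\varepsilon_t)$ and $r_t=G(\varepsilon,\tilde\varepsilon_t)/Z$. Both threshold sequences are nonincreasing. By continuity, at least one of (4) and (5) is an equality at each step, and (6) is an equality for $t<\tau$. Thus
$$\Gamma_t\le\alpha^t\quad(t<\tau),\qquad \Gamma_t\ge\alpha\alpha_L\Gamma_{t-1}\quad(t\le\tau). \tag{12}$$
Counting levels by such geometric decay is standard in multilevel splitting (Cérou et al., 2012).

*Proof of Theorem 3.* By (5), $r_t\ge(1-a)^t=\alpha^{\lambda t}$. For $t<\tau$,
$$\alpha^{\lambda t}Z\le G(\varepsilon,\tilde\varepsilon_t)\le\Gamma_t\le\alpha^t.$$
Since $\lambda<1$, the index $\tau$ is finite and $\alpha^{\tau-1}\ge Z^{1/(1-\lambda)}$. This is the bound on $\tau$. It also gives
$$r\ge(1-a)\alpha^{\lambda(\tau-1)}\ge(1-a)Z^{\lambda/(1-\lambda)}.$$
Concentration follows from Theorem 1(i).

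In (ii), $r_t\ge\prod_j(1-a_j)\ge1-a$. Hence $(1-a)Z\le\alpha^t$ for $t<\tau$, so $\tau$ is finite. The rate follows from Theorem 2(i). ∎

*Proof of Proposition 1.* The density of $F$ is proportional to $(1-x^2)^{(d-1)/2}$ on $[-1,1]$. Thus $F$ is concave on $[0,\infty)$ with $F(0)=1/2$, and for almost every $x>0$,
$$xF'(x)\le F(x)-\tfrac12\le\tfrac12F(x). \tag{13}$$
It follows that $\log\Lambda$ is Lipschitz in $\log\alpha_L$ with constant $1/(2d)$. Hence $\Lambda(\alpha_L)/\alpha_L$ is continuous and strictly decreasing on $(0,1]$. At $\alpha_L=1$ it is at most $F(\alpha^{1/d})<1$.

Concavity also gives $F(qx)\ge qF(x)+(1-q)/2$, so
$$\Lambda(\alpha_L)\ge(1+q)/2\ge(1+\alpha\alpha_L)/2.$$
Both inequalities are equalities when $d=1$, as $x=1$ shows. The last expression equals $\alpha_L$ at $\alpha_L=1/(2-\alpha)$, which exceeds $\alpha$ because $(1-\alpha)^2>0$. All claims follow. ∎

### S.4 Proof of Theorem 4

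Put $c_*=\pi(\theta_0)\operatorname{vol}\{v:\|Jv\|\le1\}$ and $\gamma=\{g^\top(J^\top J)^{-1}g\}^{1/2}$. The next lemma extends the uniform limit in Theorem 2(i) of Frazier et al. (2018) to include the filter.

**Lemma 2.** *For every $\eta>0$ there is $\delta>0$, independent of $T$ and $\mathbf y$, such that for all $l$ and all $e$ in the window $[u_T/\delta,\delta]$,*
$$\left|\frac{G(e,l)}{c_*e^d}-F\!\left(\frac{l-\ell_0}{\gamma e}\right)\right|\le\eta.$$

*Proof.* It suffices to prove convergence, uniformly in $l$, along any sequence with $e\to0$ and $u_T/e\to0$. Along such a sequence $\sqrt Te\to\infty$. Substitute $\theta=\theta_0+ev$.

For almost every $v$, the HF acceptance probability tends to $\mathbb I(\|Jv\|\le1)$. For $4/c_1\le\|v\|\le1/e$, acceptance requires $\|\xi\|\ge c_1\sqrt Te\|v\|/2$. Its probability is therefore eventually at most $C\exp(-\|v\|^2)$. The region $\|\theta-\theta_0\|>1$ contributes at most $CT^{d/2}\exp(-T/C)$ to $e^{-d}G$.

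By dominated convergence, $e^{-d}G(e,\infty)\to c_*$, and the law of $v$ given $H\le e$ tends in total variation to the uniform law on $\{\|Jv\|\le1\}$. For fixed $v$, Assumption 3 gives $(L-\ell_0)/e\to g^\top v$ in probability. Under the uniform law, $g^\top v/\gamma$ has distribution function $F$. The conditional law of $(L-\ell_0)/(\gamma e)$ thus converges to $F$, and the distribution functions converge uniformly because $F$ is continuous. ∎

Define
$$x_t=\frac{\tilde\varepsilon_t-\ell_0}{\gamma\varepsilon_t},\qquad x_t'=\frac{\tilde\varepsilon_t-\ell_0}{\gamma\varepsilon_{t-1}}.$$
Call step $t$ *free* if (4) is an equality. At any other step, $r_t=(1-a)r_{t-1}$. When $\varepsilon_{t-1}$ is in the window, Lemma 2 gives
$$F(x_t')\ge\alpha_LF(x_{t-1})-2\eta,\qquad\text{and at a free step}\quad F(x_t')\le\alpha_LF(x_{t-1})+2\eta. \tag{14}$$

#### The case $\alpha_L>\alpha^*$

*Step 1: the filter keeps the truth until the tolerance is $O(T^{-1/2})$.* Choose $x^*>0$ with $F(qx^*)<\alpha_LF(x^*)$. By (13), $\psi(x)=x^d/F(x)$ is increasing on $(0,\infty)$. The solution $x^\dagger$ of $F(x^\dagger)=\alpha_LF(x^*)$ exceeds $qx^*$, so $\psi(x^\dagger)>\alpha\psi(x^*)$. We can therefore choose $x^\circ\in(0,x^\dagger)$ and $\eta\in(0,1/4)$ with
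$$F(x^\circ)<\alpha_LF(x^*)-2\eta,\qquad \frac{1-2\eta}{1+2\eta}\,\psi(x^\circ)>\alpha\psi(x^*).$$
Take $\delta<1/s$ from Lemma 2, so that the window lies above $\varepsilon$. For large $T$ the window contains $\varepsilon_0$, and $x_0=\infty$.

Suppose $\varepsilon_{t-1}$ is in the window and $x_{t-1}\ge x^*$. Then (14) gives $x_t'>x^\circ$, and in particular $\tilde\varepsilon_t>\ell_0$. If $\varepsilon_t$ is also in the window, then (6) is an equality. For $l>\ell_0$, the relative error in Lemma 2 is at most $2\eta$. Consequently
$$\psi(x_t)\ge\frac{1-2\eta}{1+2\eta}\,\frac{\psi(x_t')}{\alpha}>\psi(x^*),$$
so $x_t>x^*$ and the induction continues.

Within the window we thus have $\Gamma_t\ge c_*(u_T/\delta)^d/4$. By (12), there is a first $t_0\le\tau$ with $\varepsilon_{t_0}<u_T/\delta$. At that step, $\tilde\varepsilon_{t_0}>\ell_0$ and $\varepsilon_{t_0}\le C/\sqrt T$.

*Step 2: boundedly many steps remain.* Put $s_n=\sqrt T\varepsilon_{t_0+n}\in[s,C]$ and $v_n=\sqrt T(\tilde\varepsilon_{t_0+n}-\ell_T)$. Then $v_0\ge-C$. By Lemma 1, uniformly in $s'\in[s,C]$ and $w$,
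$$T^{d/2}G(s'/\sqrt T,\ \ell_T+w/\sqrt T)=\pi(\theta_0)G^*(s',w)+o(1),$$
where
$$G^*(s',w)=(s')^k\int_{\|u\|\le1}f(\zeta+s'u)\,\Psi\{w-g^\top A(\zeta+s'u)\}\,du.$$
In particular, $\Gamma_{t_0}\ge T^{-d/2}/C$. By (10),
$$G^*(s',w)\le C\Phi\{(w+C)/\omega\},\qquad |\partial_{s'}\log G^*(s',w)|\le C(1+w_-). \tag{15}$$

Fix $n_1$, and suppose $\tau>t_0+n_1$ for infinitely many $T$. For large such $T$ and $1\le n\le n_1$, (12) gives $G^*(s_n,v_n)\ge(\alpha\alpha_L)^n/C$. The first bound in (15) then gives $v_n\ge-C\sqrt n$. Equality in (6) gives $G^*(s_{n-1},v_n)/G^*(s_n,v_n)\to1/\alpha$. By the second bound in (15),
$$\tfrac12\log(1/\alpha)\le C\sqrt n\,(s_{n-1}-s_n).$$
The constants do not depend on $n_1$. Dividing by $\sqrt n$ and summing gives $\sum_{n\le n_1}n^{-1/2}\le C$, which is false for large $n_1$.

Hence $\tau\le t_0+n_1$ for some fixed $n_1$ and all large $T$. Since $Z\asymp T^{-d/2}$, we obtain $r=\Gamma_\tau/Z\ge(\alpha\alpha_L)^{n_1}/C$. Theorem 2 now gives (i).

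#### The case $\alpha_L<\alpha^*$

*Step 1: free steps cannot keep the truth.* For $x\in[0,\infty]$,
$$F(qx)-\alpha_LF(x)\ge\{\Lambda(\alpha_L)-\alpha_L\}/2>0.$$
Since $F$ is Lipschitz, there is $\eta>0$ such that $F(-\eta)-\eta\ge1/4$ and
$$F(qx-\eta)>\alpha_LF(x)+2\eta\qquad\text{for all }x\ge-\eta. \tag{16}$$
Take $\delta<\varepsilon_0$ from Lemma 2. In the window, $G(e,\infty)\le2c_*e^d$, and $G(e,l)\ge c_*e^d/4$ whenever $l\ge\ell_0-\gamma\eta e$.

These bounds limit the size of a step. If $e$ and $\alpha e/9$ are in the window, then
$$e\le\varepsilon_{t-1}\ \text{ and }\ \tilde\varepsilon_t\ge\ell_0-\gamma\eta e\quad\Longrightarrow\quad\varepsilon_t>\alpha e/9. \tag{17}$$
Indeed, (6) gives $\Gamma_t\ge\alpha c_*e^d/4>G(\alpha e/9,\infty)$.

Choose an integer $n$ with $n\eta/2>4/q+4\eta$. Put $\delta_1=(\alpha/9)^{n+2}\delta$ and $\eta_1=\gamma\eta\delta_1$. Take $T$ so large that $\max(\varepsilon,u_T/\delta)<\delta_1$.

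**Claim.** Some step with $\varepsilon_{t-1}\ge\delta_1$ either is not free or has $\tilde\varepsilon_t<\ell_0-\eta_1$.

Suppose not. While $\varepsilon_t>\delta$ we have $\Gamma_t\ge c_*\delta^d/4$. By (12), there is a first $t_0$ with $\varepsilon_{t_0}\le\delta$. Repeated use of (17) gives $\varepsilon_t\in[\delta_1,\delta]$ for $t_0\le t\le t_0+n+1$. For these indices, $t<\tau$ and $x_t\ge-\eta$. Define
$$m_t=(\Gamma_t/c_*)^{1/d}\in[\varepsilon_t/4,\,2\varepsilon_t],\qquad z_t=\frac{\tilde\varepsilon_t-\ell_0}{\gamma m_t}\ge-4\eta.$$
For $t_0<t\le t_0+n+1$, the step is free, so $m_t=qm_{t-1}$. By (14) and (16), $x_t'<\min(1,qx_{t-1}-\eta)$. Since $z_t=x_t'\varepsilon_{t-1}/(qm_{t-1})$, it follows that
$$z_t\le4/q\qquad\text{and}\qquad z_t\le z_{t-1}-\eta/2.$$
Thus $z_{t_0+n+1}\le4/q-n\eta/2<-4\eta$. This contradiction proves the claim.

*Step 2: proof of (iii).* When $a=1$, every step is free, so some $\tilde\varepsilon_t<\ell_0-\eta_1$. Choose a small fixed ball around $\theta_0$ on which $\ell>\ell_0-\eta_1/3$. For large $T$, a parameter in this ball passes only if some $\|\tilde\xi_j\|\ge\sqrt T\eta_1/3$. This is impossible for a deterministic LF simulator, and otherwise has probability at most $C\exp(-T/C)$. Outside the ball, (11) gives a bound of the same form.

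*Step 3: proof of (ii).* Lemma 1 gives $Z\asymp T^{-d/2}$, so Theorem 3 gives the upper bound in (7). In particular, $r_t\ge r\ge T^{-\beta}$ for some fixed $\beta\ge\max(1,s)$. Lemma 1(b) then implies $\tilde\varepsilon_t\ge\ell_0-\chi_T$ for every $t$.

For large $T$, the claim therefore provides a step $t_1$ that is not free, with $\varepsilon_{t_1-1}\ge\delta_1$. At that step $r_{t_1}\le1-a\le1-1/T$. Another use of Lemma 1(b) gives $\tilde\varepsilon_{t_1}\le\ell_0+\chi_T$. Hence
$$|\tilde\varepsilon_t-\ell_0|\le\chi_T\qquad\text{for all }t\ge t_1.$$
By Lemma 2, uniformly over these $t$ and over $e\in[\alpha\chi_T\log T/9,\ 1/\log T]$,
$$G(e,\tilde\varepsilon_t)=\{1+o(1)\}\,c_*e^d/2. \tag{18}$$

Consider the steps with $\varepsilon_{t-1}\in[\chi_T\log T,\ 1/\log T]$. They all have $t-1\ge t_1$. By (17), the first of them starts above $\alpha/(9\log T)$, and each ends within the range of (18). Uniformly over these steps, (18) and equality in (6) give
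$$\frac{G(\varepsilon_{t-1},\tilde\varepsilon_t)}{G(\varepsilon_{t-1},\tilde\varepsilon_{t-1})}\to1,\qquad \left(\frac{\varepsilon_t}{\varepsilon_{t-1}}\right)^d\to\alpha.$$
The first limit shows that none of these steps is free. The second shows that their number is
$$\{1+o(1)\}\frac{d\log T}{2\log(1/\alpha)}.$$
Each multiplies the retention by $1-a=\alpha^\lambda$, and no other step increases it. This proves the lower bound in (7). Finally, $\lambda\asymp a$ and $\lambda$ is bounded away from one, so $\log(1/r)\asymp a\log T$. The remaining assertions follow from Theorem 2(iii). ∎
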